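# Sharp lower bounds for low-rank approximation of the identity matrix in the Chebyshev norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identity matrix is a standard test for low-rank approximation in the Chebyshev norm. Morozov, Zheltkov and Osinsky ran their alternating minimization method on it and obtained errors between the known lower and upper bounds. We study how small these errors can be made by any method. For all $n>r\ge2$, we prove that the best real rank-$r$ approximation of $I_n$ has error $\frac12-c_rn^{-2/(r-1)}\bigl(1+O(n^{-2/(5(r-1))})\bigr)$, with an absolute implied constant. The coefficient $c_r$ is an explicit function of the optimal sphere packing density in $\mathbb R^{r-1}$. The formula is asymptotically exact for $r=o(\log n)$. For a fixed accuracy $0<\varepsilon<1/2$, we also prove that the rank is at least $(2-o(1))\ln n/\ln\frac{1-\varepsilon}{1-2\varepsilon}$. Both bounds hold without any assumption of symmetry or definiteness, and both come from the second variation of an entropy functional.

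## 1. Introduction

Entrywise low-rank approximation can succeed for matrices whose singular values do not decay [2]. The simplest example is the identity matrix $I_n$, for which the problem is

$$
\|I_n-UV^T\|_C\to\min_{U,V\in\mathbb R^{n\times r}},\qquad \|X\|_C=\max_{i,j}|x_{ij}|. \tag{1}
$$

We write $E_r(n)$ for the minimum in (1), and $\rho_\varepsilon(n)$ for the least $r$ with $E_r(n)\le\varepsilon$. The matrix with all entries $1/2$ shows that $E_r(n)\le1/2$. The quality of an approximation of small rank is therefore measured by its gain over $1/2$.

Morozov, Zheltkov and Osinsky [1] use (1) in two experiments with their accelerated alternating minimization method. The first compares the computed errors with theoretical bounds, with particular attention to small ranks. The second fixes the accuracy and records how the rank grows with $n$. Their optimality condition, the 2-way alternance, is a necessary one, so it does not tell how much better another method could do.

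We prove lower bounds in both regimes. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and let $\Delta_d$ be the greatest density of a packing of equal balls in $\mathbb R^d$. Theorem 1 states that, uniformly in $n>r\ge2$,

$$
\frac12-E_r(n)=\frac12\left(\frac{b_r}{n}\right)^{\frac{2}{r-1}}\Bigl(1+O\bigl(n^{-\frac{2}{5(r-1)}}\bigr)\Bigr),\qquad b_r=\frac{r\,\omega_r}{2\,\omega_{r-1}}\,\Delta_{r-1}. \tag{2}
$$

The remainder tends to zero when $r=o(\log n)$. For fixed $r$, finding the leading term of the gain is thus equivalent to solving the sphere packing problem in dimension $r-1$. For example, $E_3(n)=\frac12-\frac{\pi}{\sqrt{12}\,n}+O(n^{-6/5})$.

For fixed $0<\varepsilon<1/2$, Theorem 2 gives the first inequality in

$$
\frac{2}{\ln\frac{1-\varepsilon}{1-2\varepsilon}}\le\liminf_{n\to\infty}\frac{\rho_\varepsilon(n)}{\ln n}\le\limsup_{n\to\infty}\frac{\rho_\varepsilon(n)}{\ln n}\le\frac{2}{\ln\frac{(1-\varepsilon)^2}{1-2\varepsilon}}. \tag{3}
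$$

The last inequality is the classical covering bound for spherical codes [10].

When $U=V$, problem (1) is a packing problem on the sphere. The difficulty is that $U$ and $V$ may be unrelated, so no Euclidean structure is given in which to pack. We obtain one by maximizing an entropy functional. The second-order condition at a maximizer yields a Euclidean norm that preserves the separation of the points and has almost the smallest possible variance.

Section 2 reviews earlier results, and Section 3 collects elementary reductions. Section 4 contains the lemma that produces the Euclidean norm. Formula (2) is proved in Section 5 and the lower bound in (3) in Section 6. Section 7 relates them to the experiments of [1], and Section 8 lists what remains open.

## 2. Related work

The number $E_r(n)$ is the Kolmogorov width $d_r(B_1^n,\ell_\infty^n)$ of the octahedron; see [3]. Kashin [4] obtained the upper estimate $O(\sqrt{\log n/r})$. Gluskin [5] and Alon [6] proved lower estimates that match it up to a logarithmic factor. These results give $\rho_\varepsilon(n)\asymp\log n$ for fixed $\varepsilon$. Bukh and Cox [7] study the other end of the range, where $n-r$ is fixed. Malykhin [8] studies the distribution of entries in approximations of logarithmic rank, and Budzinskiy [9] estimates distances to low-rank matrices numerically.

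The order of the gain can be deduced from results on polytopes. Naszódi, Nazarov and Ryabogin [13] approximate a convex body in $\mathbb R^r$ within a factor $1-\delta$ by a polytope with $e^{O(r)}\delta^{-(r-1)/2}$ vertices. Applied to the absolute convex hull of the rows of $V$, this gives $\frac12-E_r(n)\le Cn^{-2/(r-1)}$ with an unspecified absolute constant. For one fixed smooth body, Gruber [14] found exact asymptotics of polytopal approximation in terms of covering densities. In our problem the body is a polytope that changes with $n$, and its dimension may grow. To our knowledge, the sharp coefficient in (2) is new for every $r\ge3$.

For Gram matrices, the corresponding statements are classical. In fixed dimension, the best density of small spherical caps tends to the Euclidean packing density; see Hamkins and Zeger [12]. The lower bound in (3) is, for Gram matrices, the exponent in Rankin's bound [11]. We show that both bounds extend to arbitrary real matrices.

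Two earlier ideas guided the proof. The first is to majorize an indefinite form by a Euclidean one, as in $4u^Tv\le|u+v|^2$. It appears in the work of Minty [15] and Dudley [16]. The second is the entropy form of the Blaschke–Santaló inequality, due to Fathi [17], and its stochastic proof by Courtade, Fathi and Mikulincer [18]. Our argument does not use the theorems of these papers.

## 3. Preliminaries

All matrices are real, $|\cdot|$ is the Euclidean norm, and $e_i$ are the standard basis vectors.

**Definition 1.** Let $0<\delta<1$. A square matrix $X$ is *$(r,\delta)$-admissible* if $\operatorname{rank}X\le r$, $x_{ii}=1$, and $|x_{ij}|\le1-\delta$ for $i\ne j$.

**Definition 2.** A symmetric matrix $G$ is *$(r,\delta)$-separated* if it has at most $r$ positive eigenvalues, $g_{ii}=1$, $g_{ij}\le1-\delta$ for $i\ne j$, and $\sum_{i,j}g_{ij}\ge0$.

The parameters $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$ will always be linked by

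$$
\delta=\frac{1-2\varepsilon}{1-\varepsilon},\qquad\text{equivalently}\qquad \frac12-\varepsilon=\frac{\delta}{4-2\delta}. \tag{4}
$$

**Lemma 1.** *We have $E_r(n)\le\varepsilon$ if and only if an $(r,\delta)$-admissible matrix of order $n$ exists. In that case an $(r,\delta)$-separated matrix of order $2n$ exists.*

*Proof.* An approximation with error at most $\varepsilon$ has diagonal entries at least $1-\varepsilon$. Dividing each row by its diagonal entry gives an admissible matrix, since $\varepsilon/(1-\varepsilon)=1-\delta$. Conversely, if $X$ is admissible, then $\|I_n-(1-\varepsilon)X\|_C\le\varepsilon$.

Let $X$ be admissible and put $Y=(X+X^T)/2$. The quadratic form of $Y$ vanishes on $\ker X$, which has codimension at most $r$. Hence $Y$ has at most $r$ positive eigenvalues. The same is true of

$$
G=\begin{bmatrix}Y&-Y\\-Y&Y\end{bmatrix}.
$$

The entries of $G$ satisfy the required bounds and sum to zero. ∎

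We use the following standard description of the packing density; see [19] for background. Let $k_\ell$ be the largest number of points with pairwise distances at least $2$ in the torus $\mathbb R^d/\ell\mathbb Z^d$. Then

$$
\Delta_d=\lim_{\ell\to\infty}\omega_dk_\ell\ell^{-d},\qquad 2^{-d}\le\Delta_d\le1.
$$

Let $M_d(R)$ be the largest number of points with pairwise distances at least $2$ in a closed ball of radius $R$ in $\mathbb R^d$.

**Lemma 2.** *For all $d\ge1$ and $R>0$, we have $\Delta_dR^d\le M_d(R)\le\Delta_d(R+2)^d$.*

*Proof.* Take an optimal configuration in a large torus. A ball of radius $R$ with a uniformly random center contains $\omega_dR^dk_\ell\ell^{-d}$ of its points on average. Letting $\ell\to\infty$ gives the first inequality.

Now delete all points within distance $R+2$ of the center, and insert $M_d(R)$ separated points within distance $R$ of it. All distances remain at least $2$. By optimality, at least $M_d(R)$ points were deleted. Averaging gives $M_d(R)\le\omega_d(R+2)^dk_\ell\ell^{-d}$, and we again let $\ell\to\infty$. ∎

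## 4. Euclidean majorant lemma

The hypothesis of the next lemma will arise twice as a second-order optimality condition.

**Lemma 3.** *Let $G\in\mathbb R^{N\times N}$ be symmetric with at most $r$ positive eigenvalues. Let $p$ be a bounded random vector in $\mathbb R^N$ with mean $m$ and covariance $\Sigma$. Suppose that $\lambda>0$ and*

$$
(\mathbb E\,\xi p)^TG\,(\mathbb E\,\xi p)\le\lambda\,\mathbb E\,\xi^2 \tag{5}
$$

*for every bounded random variable $\xi=\xi(p)$ with mean zero. Then:*

1. *$\mathbb E\,(p-m)^TG(p-m)\le r\lambda$.*
2. *If $\Sigma$ is nonsingular, there is $L\in\mathbb R^{r\times N}$ such that $|Lx|^2\ge x^TGx$ for all $x$, and $\mathbb E|L(p-m)|^2\le r\lambda$.*

*Proof.* The matrix $K=\Sigma^{1/2}G\Sigma^{1/2}$ has at most $r$ positive eigenvalues. For $x$ in the range of $\Sigma$, put $\xi=x^T\Sigma^{-1/2}(p-m)$, where the inverse is taken on that range. Then $\mathbb E\xi^2=|x|^2$ and $\mathbb E\xi p=\Sigma^{1/2}x$, so (5) gives $x^TKx\le\lambda|x|^2$. Since $K$ vanishes on $\ker\Sigma$, all its eigenvalues are at most $\lambda$.

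The positive part $K_+$ of $K$ therefore has rank at most $r$ and trace at most $r\lambda$. The expectation in the first statement equals $\operatorname{tr}K\le\operatorname{tr}K_+$.

For the second statement, write $K_+=Z^TZ$ with $Z\in\mathbb R^{r\times N}$, and set $L=Z\Sigma^{-1/2}$. Then $L^TL-G=\Sigma^{-1/2}(K_+-K)\Sigma^{-1/2}$ is positive semidefinite, and $\mathbb E|L(p-m)|^2=\operatorname{tr}K_+$. ∎

## 5. Approximations of small rank

In this section $r\ge2$ and $d=r-1$. The surface measure on the unit sphere $S^d\subset\mathbb R^r$ is denoted by $\sigma$, so $\sigma(S^d)=r\omega_r$.

### 5.1. Caps of slowly varying radius

Lemma 3 will produce points on the sphere whose separation varies from place to place. The following lemma shows that the density $\Delta_d$ still controls them.

**Lemma 4.** *Let $0<h<1$. Let finitely many points $z_i\in S^d$ and numbers $\theta_i\in(0,1]$ satisfy*

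$$
|z_i-z_j|^2\ge(\theta_i-\theta_j)^2+2\delta\theta_i\theta_j,\qquad i\ne j. \tag{6}
$$

*Put $C_i=\{z\in S^d:|z-z_i|\le h\theta_i\}$ and*

$$
B=\omega_d\,h^d(1-h)^d,\qquad M=\Delta_d\left(\frac{h(1+h)}{(1-h)^2}\sqrt{\frac2\delta}+2\right)^d.
$$

*Then $\sigma(C_i)\ge B\theta_i^d$, and each point of $S^d$ belongs to at most $M$ of the caps $C_i$.*

*Proof.* A cap of chordal radius $c\le h$ projects onto a ball in its tangent plane of radius $c\sqrt{1-c^2/4}\ge c(1-h)$. This proves the first claim.

Fix $z\in S^d$ and consider only the indices with $z\in C_i$. Let $\theta$ be the least of the corresponding $\theta_i$. By (6),

$$
|\theta_i-\theta_j|\le|z_i-z_j|\le h(\theta_i+\theta_j),
$$

so $\theta_i\le\theta(1+h)/(1-h)$. The orthogonal projections of the points $z_i$ to $z^\perp$ thus lie in a ball of radius $h\theta(1+h)/(1-h)$.

The points themselves lie in the cap of chordal radius $h$ around $z$. If $\varphi$ is its angular radius, this cap is the graph over a ball of a function with Lipschitz constant $\tan\varphi$. Projection therefore multiplies distances by at least $\cos\varphi=1-h^2/2\ge1-h$. By (6), the projected points have pairwise distances at least $(1-h)\theta\sqrt{2\delta}$. Rescaling this distance to $2$ and applying Lemma 2 proves the second claim. ∎

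### 5.2. Lower bound on the error

**Lemma 5.** *Let $G$ be an $(r,\delta)$-separated matrix of order $N$. For all $0<h<1$ and $\tau>0$,*

$$
N\le2b_r\left(\frac2\delta\right)^{d/2}
\left(\frac{1+h}{(1-h)^3}+\frac{\sqrt{2\delta}}{h(1-h)}\right)^{d}
(1+\tau)^{r/2}\left(1+h\sqrt{2/\tau}\right)^{r}. \tag{7}
$$

*Proof.* **Step 1: the variational problem.** Fix $T>0$. Equip $\Omega=\{1,\dots,N\}\times[0,T]$ with the product $\mu$ of the counting measure and $t^d\,dt$. Given a probability measure $\nu$ on $\Omega$, let $(i,t)$ have law $\nu$ and put $p=te_i$ and $m=\mathbb Ep$.

If $\nu$ has a density $f$ with respect to $\mu$, let $H(\nu)=-\int f\ln f\,d\mu$. Otherwise let $H(\nu)=-\infty$. Define

$$
D(\nu)=\mathbb Et^2-m^TGm+\frac\tau2\left(1+\mathbb Et^2\right),\qquad
\Psi(\nu)=H(\nu)-\frac r2\ln D(\nu).
$$

The entries of $m$ are nonnegative and $g_{ij}\le1$, so $m^TGm\le(\mathbb Et)^2\le\mathbb Et^2$. Hence

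$$
D(\nu)\ge\frac\tau2\left(1+\mathbb Et^2\right). \tag{8}
$$

The probability measures on $\Omega$ form a weakly compact set. On this set $D$ is continuous and bounded away from zero. The functional $H$ is bounded above and, by lower semicontinuity of relative entropy, upper semicontinuous. Thus $\Psi$ attains a finite maximum. In Steps 2 and 3, $\nu$ is a maximizer, $f$ is its density, $H=H(\nu)$ and $D=D(\nu)$.

**Step 2: the Euclidean structure.** Let $\xi$ be bounded with mean zero, and consider $\nu_s=(1+s\xi)\nu$ for small $|s|$. At $s=0$,

$$
\frac{d^2}{ds^2}H(\nu_s)=-\mathbb E\xi^2,\qquad
\frac{d^2}{ds^2}D(\nu_s)=-2(\mathbb E\xi p)^TG(\mathbb E\xi p).
$$

Since $(\ln D)''\le D''/D$, maximality gives

$$
0\ge\Psi''\ge-\mathbb E\xi^2+\frac rD(\mathbb E\xi p)^TG(\mathbb E\xi p).
$$

This is (5) with $\lambda=D/r$.

Discard the indices of probability zero. The remaining principal submatrix of $G$ still has at most $r$ positive eigenvalues. For each remaining $i$, the conditional law of $t$ has a density. So no nonzero linear functional of $p$ is almost surely constant, and the covariance is nonsingular. Lemma 3 gives a linear map $L$ into $\mathbb R^r$ with

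$$
|Lx|^2\ge x^TGx\quad\text{for all }x,\qquad \mathbb E|L(p-m)|^2\le D. \tag{9}
$$

In particular, $|Le_i|\ge1$. Put $\theta_i=1/|Le_i|\in(0,1]$ and $z_i=\theta_iLe_i\in S^d$. Taking $x=\theta_ie_i-\theta_je_j$ in (9) gives (6). Let $C_i$, $B$ and $M$ be as in Lemma 4.

**Step 3: an upper bound for the maximum.** Given $(i,t)$, choose $z$ uniformly in $C_i$ and put $W=(t/\theta_i)z$. Since $Lp=(t/\theta_i)z_i$, we have $|W-Lp|\le ht$. By (8), (9) and the triangle inequality in $L^2$,

$$
v:=\mathbb E|W-Lm|^2\le D\left(1+h\sqrt{2/\tau}\right)^2. \tag{10}
$$

Polar coordinates show that $(i,W)$ has the following density with respect to the product of the counting and Lebesgue measures:

$$
F(i,w)=f(i,\theta_i|w|)\,\frac{\theta_i^{\,r}}{\sigma(C_i)}
\qquad\text{if } w/|w|\in C_i\text{ and }\theta_i|w|\le T,
$$

and $F(i,w)=0$ otherwise. By Lemma 4, $\theta_i^r/\sigma(C_i)\le\theta_i/B\le1/B$. Therefore

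$$
-\mathbb E\ln F(i,W)\ge H+\ln B. \tag{11}
$$

Let $\gamma$ be the Gaussian density on $\mathbb R^r$ with mean $Lm$ and covariance $(v/r)I_r$. Then $-\mathbb E\ln\gamma(W)=\frac r2\ln(2\pi ev/r)$. Jensen's inequality and the multiplicity bound of Lemma 4 give

$$
\mathbb E\ln\frac{\gamma(W)}{F(i,W)}\le\ln\sum_i\int_{w/|w|\in C_i}\gamma(w)\,dw\le\ln M.
$$

Combining this with (10) and (11), we obtain

$$
\max\Psi\le\ln\frac MB+\frac r2\ln\frac{2\pi e}{r}+r\ln\left(1+h\sqrt{2/\tau}\right). \tag{12}
$$

The right-hand side does not depend on $T$.

**Step 4: a test measure.** Let $\nu^T$ have density proportional to $e^{-rt^2/2}$ on the whole of $\Omega$. Its vector $m$ is a multiple of $(1,\dots,1)^T$, so $m^TGm\ge0$. As $T\to\infty$, the law of $t$ tends to that of the length of a centered Gaussian vector with covariance $I_r/r$, and

$$
\mathbb Et^2\to1,\qquad \int_0^Tt^de^{-rt^2/2}\,dt\to\frac{(2\pi/r)^{r/2}}{r\omega_r}.
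$$

Consequently,

$$
\liminf_{T\to\infty}\Psi(\nu^T)\ge\ln\frac{N}{r\omega_r}+\frac r2\ln\frac{2\pi e}{r}-\frac r2\ln(1+\tau).
$$

Comparison with (12) gives

$$
N\le r\omega_r\,\frac MB\,(1+\tau)^{r/2}\left(1+h\sqrt{2/\tau}\right)^r.
$$

Substituting the values of $M$ and $B$ yields (7). ∎

### 5.3. Matching construction

For fixed dimension, the next lemma is the familiar passage from Euclidean packings to spherical codes [12]. We include a proof because we need antipodal codes and uniformity in $r$.

**Lemma 6.** *Let $0<h\le1/2$ and $\varphi=\arccos(1-\delta)$. There is a positive semidefinite $(r,\delta)$-admissible matrix of order at least*

$$
b_r\left(\frac2\delta\right)^{d/2}\left(\frac{h}{\arcsin h+\varphi}\right)^d. \tag{13}
$$

*Proof.* Choose a largest family of lines through the origin in $\mathbb R^r$ with pairwise angles at least $\varphi$. Let $n$ be its size. The Gram matrix of unit vectors along these lines is admissible.

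Fix $z\in S^d$. By Lemma 2, the ball of radius $h$ in $z^\perp$ contains at least $\Delta_d(h\sqrt{2/\delta})^d$ points with pairwise distances at least $\sqrt{2\delta}$. Lift them orthogonally to the hemisphere centered at $z$. Distances do not decrease, and the pairwise inner products of the lifted points lie in $[1-2h^2,1-\delta]$. Since $1-2h^2>0$, the lines through them have pairwise angles at least $\varphi$.

Delete from the original family the lines that make an angle less than $\arcsin h+\varphi$ with $z$, and insert the new lines. All angles remain at least $\varphi$. By maximality, at least as many lines were deleted as inserted.

A cap of angular radius $\psi$ has area at most $\omega_d\psi^d$. Averaging over $z$ therefore gives

$$
\Delta_d\left(h\sqrt{2/\delta}\right)^d\le\frac{2n\,\omega_d(\arcsin h+\varphi)^d}{r\omega_r},
$$

which is the required bound. ∎

### 5.4. Final formula

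**Theorem 1.** *There is an absolute constant $C$ such that, for all $n>r\ge2$,*

$$
\left|\frac{\frac12-E_r(n)}{c_r\,n^{-2/(r-1)}}-1\right|\le C\,n^{-\frac{2}{5(r-1)}},
\qquad
c_r=\frac12\left(\frac{r\,\omega_r\,\Delta_{r-1}}{2\,\omega_{r-1}}\right)^{\frac2{r-1}}.
$$

*The same estimate holds if the minimum in (1) is restricted to $U=V$.*

*Proof.* Let $n_r(\delta)$ be the largest order of an $(r,\delta)$-admissible matrix. Principal submatrices of admissible matrices are admissible, so all smaller orders also occur.

Use Lemma 1 and take $h=\delta^{3/10}$, $\tau=\delta^{1/5}$ in (7). Take $h=\delta^{1/4}$ in (13). Since $r\le2d$, there are absolute constants $C_1>0$ and $\delta_0\in(0,1)$ such that

$$
e^{-C_1d\delta^{1/5}}\le\frac{n_r(\delta)}{b_r(2/\delta)^{d/2}}\le e^{C_1d\delta^{1/5}},\qquad 0<\delta\le\delta_0. \tag{14}
$$

Next,

$$
\frac{\omega_r}{\omega_d}=\int_{-1}^1(1-x^2)^{d/2}\,dx\in\left[\frac2r,\,2\right],
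$$

because $1-|x|\le\sqrt{1-x^2}\le1$. Hence $2^{-d}\le b_r\le r\le2^d$, and $1/8\le c_r\le2$.

Put $\delta_*=2(b_r/n)^{2/d}=4c_rn^{-2/d}$. This number is within absolute constant factors of $n^{-2/d}$. It suffices to prove

$$
\frac12-E_r(n)=\frac{\delta_*}{4}\left(1+O(\delta_*^{1/5})\right). \tag{15}
$$

The left-hand side lies in $[0,1/2]$, so (15) is automatic when $\delta_*$ exceeds a fixed positive constant. We may therefore assume that the numbers $\delta_\pm=\delta_*\exp(\pm4C_1\delta_*^{1/5})$ satisfy $\delta_+\le\min(2\delta_*,\delta_0)$. Then (14) gives

$$
n_r(\delta_+)\le n\exp\left((2^{1/5}-2)C_1d\delta_*^{1/5}\right)<n,
\qquad
n_r(\delta_-)\ge n\exp\left(C_1d\delta_*^{1/5}\right)>n.
$$

By Lemma 1 and (4),

$$
\frac{\delta_-}{4-2\delta_-}\le\frac12-E_r(n)<\frac{\delta_+}{4-2\delta_+},
$$

which proves (15). The approximations used here, including the constant matrix with entries $1/2$, are positive semidefinite. This proves the last statement. ∎

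## 6. Approximations of fixed accuracy

Theorem 1 is informative when the error is close to $1/2$. For an arbitrary fixed accuracy, we apply Lemma 3 with a Rényi entropy in place of $H$.

**Lemma 7.** *Let $G$ be an $(r,\delta)$-separated matrix of order $N$. For all $\eta,s\in(0,1)$,*

$$
\ln N\le\frac{(1+\eta)r}{2}\ln\frac1{\delta(1-s)}+\frac1\eta\ln\frac1s. \tag{16}
$$

*Proof.* For a probability vector $q\in\mathbb R^N$, put

$$
S(q)=\sum_iq_i^{1+\eta},\qquad P(q)=1-q^TGq.
$$

Let $\mathcal Q$ be the compact set of probability vectors with $S(q)\le s$. On this set,

$$
P(q)=\sum_{i\ne j}q_iq_j(1-g_{ij})\ge\delta\Bigl(1-\sum_iq_i^2\Bigr)\ge\delta(1-s). \tag{17}
$$

If $N^{-\eta}>s$, then (16) is immediate. Otherwise $\mathcal Q$ contains the uniform vector. Fix a real number $k>(1+\eta)r$, and let $q$ minimize

$$
\Phi(q)=\frac1\eta\ln S(q)+\frac k2\ln P(q)
$$

over $\mathcal Q$. Write $S=S(q)$ and $P=P(q)$. We claim that $S=s$.

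Suppose that $S<s$, and restrict all vectors and $G$ to the support of $q$. Every direction $y$ with $\sum_iy_i=0$ is then feasible with both signs. Put $c=(1+\eta)P/(kS)$. The first and second derivatives of $\Phi$ in the direction $y$ give

$$
q^TGy=\frac c\eta\sum_iq_i^\eta y_i,\qquad
y^TGy\le c\sum_iq_i^{\eta-1}y_i^2. \tag{18}
$$

For the inequality we used $0\le\Phi''\le S''/(\eta S)+kP''/(2P)$.

Let $T=\sum_iq_i^{1-\eta}$ and $w_i=q_i^{1-\eta}/T$. The Cauchy–Schwarz inequality gives $ST\ge1$. Let $p=e_i$ with probability $w_i$. Substituting $y_i=w_i\xi_i$ in (18) shows that (5) holds with $\lambda=c/T$. By the first part of Lemma 3,

$$
P(w)\le\frac{rc}{T}=\frac{(1+\eta)r}{k}\cdot\frac{P}{ST}<P. \tag{19}
$$

On the other hand, for $y=w-q$ we have

$$
\sum_iq_i^\eta y_i=\frac1T-S,\qquad \sum_iq_i^{\eta-1}y_i^2=S-\frac1T.
$$

Hence (18) implies

$$
P(w)=P-2q^TGy-y^TGy\ge P+c\left(\frac2\eta-1\right)\left(S-\frac1T\right)\ge P.
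$$

This contradicts (19), and the claim follows.

At the uniform vector, $S=N^{-\eta}$, and $P\le1$ because the entries of $G$ have nonnegative sum. The claim and (17) now give

$$
\frac1\eta\ln s+\frac k2\ln\bigl(\delta(1-s)\bigr)\le\Phi(q)\le-\ln N.
$$

Letting $k$ decrease to $(1+\eta)r$ proves (16). ∎

**Theorem 2.** *Let $0<\varepsilon<1/2$, and let a real matrix $X$ of rank $r$ satisfy $\|I_n-X\|_C\le\varepsilon$. For all $\eta,s\in(0,1)$,*

$$
r\ge\frac{2}{1+\eta}\cdot\frac{\ln(2n)-\eta^{-1}\ln(1/s)}{\ln\frac{1-\varepsilon}{(1-2\varepsilon)(1-s)}}.
$$

*In particular, for fixed $\varepsilon$,*

$$
\liminf_{n\to\infty}\frac{\rho_\varepsilon(n)}{\ln n}\ge\frac{2}{\ln\frac{1-\varepsilon}{1-2\varepsilon}}.
$$

*Proof.* Apply Lemmas 1 and 7 with $N=2n$. For the second statement, first let $n\to\infty$ and then let $\eta,s\to0$. ∎

## 7. Comparison with the numerical results

### 7.1. Small ranks

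The known packing densities in dimensions $1$, $2$, $3$, $8$ and $24$ [19–22] give the following coefficients in Theorem 1.

| $r$ | $2$ | $3$ | $4$ | $9$ | $25$ |
|---|---|---|---|---|---|
| $c_r$ | $\dfrac{\pi^2}{8}$ | $\dfrac{\pi}{\sqrt{12}}$ | $\dfrac12\left(\dfrac{\pi^2}{4\sqrt2}\right)^{2/3}$ | $\dfrac{\pi}{2\cdot105^{1/4}}$ | $\dfrac{\pi}{(23!!)^{1/12}}$ |
| Order of the gain | $n^{-2}$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/4}$ | $n^{-1/12}$ |

Shannon's work [10] is one of the sources of the upper bounds used for comparison in [1]. For fixed $r$, the covering argument gives the leading term of (2) with $2^{-(r-1)}$ in place of $\Delta_{r-1}$. The optimal gain is asymptotically larger by exactly the factor $4\Delta_{r-1}^{2/(r-1)}$. This factor is $4$ for $r=2$, about $3.63$ for $r=3$, and about $3.27$ for $r=4$.

Alternating minimization attains (2) from a suitable initial point. Take the unit vectors of Lemma 6 as the rows of $V$, and perturb them slightly so that all $r\times r$ minors are nonzero. The first step minimizes over $U$, so its error exceeds that of the construction by an arbitrarily small amount at most. We make no claim about random initial points. Conversely, if any method beats (2) by a constant factor for fixed $r$ and arbitrarily large $n$, with the best known packing density substituted for $\Delta_{r-1}$, then a denser sphere packing exists.

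### 7.2. Fixed accuracy

The next table uses the four accuracies of [1, Table 1]. Its first three rows are bounds on $\rho_\varepsilon(n)/\log_2n$ as $n\to\infty$. The last row is the rank computed in [1] for $n=2^{14}$, divided by $14$. All values are rounded.

| $\varepsilon$ | $0.45$ | $0.4$ | $0.25$ | $0.1$ |
|---|---|---|---|---|
| Lower bound, polynomial method | 0.47 | 0.73 | 2.36 | 14.2 |
| Lower bound, Theorem 2 | 0.81 | 1.26 | 3.42 | 11.8 |
| Upper bound in (3) | 1.25 | 2.36 | 11.8 | 112 |
| Computed in [1], $n=2^{14}$ | 0.86 | 1.29 | 4.43 | 23.8 |

The first row comes from the argument of [6], with entrywise powers replaced by Chebyshev polynomials. Its entries equal $\ln2/g(\kappa)$, where $g(\kappa)=(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa$ and $\kappa>0$ solves $g(\kappa)=2\kappa\operatorname{arcosh}\frac{1-\varepsilon}{\varepsilon}$.

Theorem 2 improves on this bound at the first three accuracies, but not at $\varepsilon=0.1$. The first three rows omit lower-order terms, so their closeness to the last row does not certify that any individual computation is optimal.

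## 8. Conclusion

We have determined the leading term of the best possible gain over $1/2$ in the Chebyshev approximation of $I_n$, for all ranks $2\le r=o(\log n)$. It is given by the sphere packing density in dimension $r-1$, and allowing $U\ne V$ does not change it. For fixed accuracy, we have shown that Rankin's exponent bounds arbitrary real approximations. Our results do not decide whether Gram matrices are also asymptotically optimal at each fixed accuracy, and they do not close the logarithmic gap for small $\varepsilon$.
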